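# The Cycle Complexity of Multigrid Operator Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Multigrid architectures give learned PDE solvers a global receptive field at a cost proportional to the number of mesh cells. Many of them, including the multigrid structure-preserving operator network of Bouziani and Boullé, traverse the mesh hierarchy once. We determine how many traversals are needed for the equation $-\Delta u+|u|^{p-1}u=f$ on a cube of dimension $d\le3$, where $p>1$ is not an odd integer. Consider networks with $B$ channels and $B$ message passing steps per level, where $B$ lies between a fixed power of $\log(1/\epsilon)$ and $1/\epsilon$. The least number of V-cycles that attains uniform error $\epsilon$ is
$$\log_p\frac{\log(1/\epsilon)}{\log B}+O(1).$$
A single cycle requires $B$ to grow like a power of $1/\epsilon$, whereas polylogarithmic $B$ suffices for the linear equation. The lower bound holds for every mesh size, for sources of any prescribed finite smoothness, and for arbitrary continuous layers in exact arithmetic. It follows from a topological round elimination argument. The matching networks perform a correction of order $p$ in each cycle and satisfy the Dirichlet condition exactly.

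## 1 Introduction

The solution of an elliptic equation at one point depends on the data everywhere, while a message passing layer only connects adjacent mesh cells. Operator learning architectures often bridge this gap with a hierarchy of meshes. Features are restricted to a coarse mesh, mixed there, and prolonged back. This V-cycle underlies U-Nets (Ronneberger et al., 2015) and many mesh-based surrogates (Fortunato et al., 2022; He et al., 2024).

Bouziani & Boullé (2024) place one learned V-cycle between a finite element encoder and decoder. They apply the resulting network, SPON-MG, to both linear and nonlinear equations. Their approximation theorem, however, concerns an unrestricted ReLU processor, and its parameter bound is exponential in the number of degrees of freedom. It leaves open what is lost when all long-range information must pass through the hierarchy once, and whether more expressive layers can recover it.

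We answer these questions for a classical semilinear equation. On the way down a V-cycle, each region must summarize its response to the rest of the domain before it knows which field it will receive. A linear response has a short summary. A nonlinear response can be summarized accurately only near a field that is already approximately known. Each cycle narrows the range of possible fields, and we show that the best possible order of this narrowing is the exponent $p$ of the nonlinearity.

**Main contributions.**

1. We prove that every network with $r$ V-cycles and size $B$ has error at least $(2rB)^{-Cp^r}$ for one fixed equation (Theorem 1). There is no restriction on the number of parameters, the Lipschitz constants of the layers, or the numerical precision.
2. We construct networks of mesh-independent size that attain this rate, up to the constant $C$, once $B$ exceeds a power of $\log(1/\epsilon)$ (Theorem 2). Together, the two results determine the optimal number of cycles up to an additive constant (Corollary 3).

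## 2 Background and Related Work

**Multigrid networks.** Approximation bounds for multigrid networks are usually obtained by unrolling an iterative solver (Heiß et al., 2023); see Schwab et al. (2026) for a survey. A linearly convergent solver gives $O(\log(1/\epsilon))$ cycles, and this approach says nothing about how many are necessary. Kumar et al. (2026) study the interleaving of local and global processing experimentally. We are not aware of an earlier lower bound on the number of learned V-cycles for a nonlinear elliptic equation.

**Lower bounds in operator learning.** Lanthaler & Stuart (2023) and Lanthaler (2024) bound the number of parameters needed over large classes of operators. Schaeffer (2026) treats classes of semilinear governing laws. Here the equation is fixed and parameters are free of charge. The obstruction is the flow of information through the network.

**Communication complexity.** Loukas (2020) transferred lower bounds from distributed computing to graph networks with messages of bounded bit length. Our hard inputs are modeled on pointer chasing (Nisan & Wigderson, 1993) and on its geometric form, the intersection of two monotone curves (Chan & Chen, 2007; Assadi et al., 2019). Two further difficulties arise here. The curves must be Dirichlet-to-Neumann maps of a given equation, and real-valued messages rule out counting arguments.

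**Continuous information.** Krieg et al. (2024) showed that adaptive continuous measurements can be exponentially more powerful than nonadaptive ones. Ullrich (2026) gives a Borsuk–Ulam theorem for such measurements. Our Lemma 5 is a form of a classical covering argument from dimension theory (Engelking, 1995; see also Karasev, 2012). We use it to eliminate the rounds of a two-party protocol one at a time.

**Fast solvers.** That linear elliptic problems can be solved in one multilevel sweep is familiar from fast direct solvers (Minden et al., 2017; Owhadi, 2017). Our construction uses the kernel splitting of the fast multipole method (Greengard & Rokhlin, 1987), higher-order Newton corrections (Traub, 1964), and the scale-by-scale elimination used in renormalization (Polchinski, 1984). We show that a complete nonlinear correction, including its setup, fits in one sweep.

## 3 Method

Let $\Omega=(0,1)^d$ with $d\in\{1,2,3\}$, and let $\Gamma_D=\{x_d=1\}$ be its top face. For $d=2$ this is the geometry of the Poisson benchmark of Bouziani & Boullé (2024). Given a nondecreasing $g\in C^1(\mathbb R)$ with $g(0)=0$, let $\mathcal G:f\mapsto u$ be the solution operator of
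$$-\Delta u+g(u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma_D,\qquad \partial_nu=0\ \text{ on }\partial\Omega\setminus\Gamma_D. \tag{1}$$

### 3.1 Multigrid operator networks

For $0\le j\le J$, level $j$ consists of the closed dyadic cubes of side $2^{-j}$. The mesh size is $h=2^{-J}$. The *neighbors* of a cube are the cubes of the same level that intersect it, including itself. Every cube carries a feature vector in $\mathbb R^B$, which persists until it is updated. This allows skip connections. A network $\mathcal S$ has three parts.

**Encoder.** The initial feature of a finest cube is a linear function, continuous in the supremum norm, of the restriction of $f$ to its neighbors. All other features start at zero.

**Processor.** The following operations use arbitrary continuous maps, which may differ between cubes and between steps.

- A *message passing step* updates each cube of one level from its neighbors.
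- A *restriction* updates each cube of one level from itself and its children.
- A *prolongation* updates each cube of one level from itself and its parent.

A *V-cycle* restricts successively from level $J$ to level $0$, applies a map at level $0$, and prolongs back to level $J$. It may use up to $B$ message passing steps on each level in each direction. The processor consists of $r$ V-cycles.

**Decoder.** The output on a finest cube is determined by the features of its neighbors.

We call $B$ the *size* of the network. It limits what is stored and communicated, and places no limit on the computation inside an update.

On dyadic meshes with elements of fixed degree, SPON-MG is a network of this form with $r=1$. Assign each degree of freedom to a cube containing it, and gather the coarse degrees of freedom at level $0$ to apply the dense coarse model. The size is then at most a constant times the sum of the number of layers per level and the number of coarse degrees of freedom.

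### 3.2 Approximation error

**Theorem 1 (Lower bound).** *Let $g(u)=|u|^{p-1}u$, where $p>1$ is not an odd integer, and let $s\ge1$ be an integer. There is a constant $C=C(p,s)$ such that every network with $r$ V-cycles and size $B$, for any mesh size, satisfies*
$$\sup_{\|f\|_{C^s(\overline\Omega)}\le1}\|\mathcal G(f)-\mathcal S(f)\|_{L^1(\Omega)}\ge(2rB)^{-Cp^r}.$$

**Theorem 2 (Approximation bound).** *Let $p>1$ and $m=\lceil p\rceil-1$. Let $g\in C^m(\mathbb R)$ be nondecreasing, with $g(0)=0$ and $g^{(m)}$ locally Hölder continuous of exponent $p-m$. There is a constant $C=C(p,g)$ with the following property. For all $r\ge1$, $0<\epsilon<1/3$, and $h\le\epsilon/C$, some network with $r$ V-cycles and size*
$$B\le C\left(\epsilon^{-d/p^{r-1}}+\log^C(1/\epsilon)\right)$$
*satisfies*
$$\sup_{\|f\|_{L^\infty(\Omega)}\le1}\|\mathcal G(f)-\mathcal S(f)\|_{L^\infty(\Omega)}\le\epsilon.$$
*Its encoder takes cell averages, and its output is a continuous piecewise multilinear function that vanishes on $\Gamma_D$. If $g$ is linear, then $r=1$ and $B\le C\log^C(1/\epsilon)$ suffice.*

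The function $|u|^{p-1}u$ satisfies the hypotheses of Theorem 2. Let $r^*(\epsilon,B)$ be the least number of cycles with which a network of size $B$ attains uniform error $\epsilon$ on some mesh. The inputs may range over the unit ball of $L^\infty$ or of any $C^s$, and the error may be measured in any Lebesgue norm.

**Corollary 3 (Cycle complexity).** *For $g$ as in Theorem 1, there is a constant $C_1$ such that, uniformly for $0<\epsilon<1/3$ and $C_1\log^{C_1}(1/\epsilon)\le B\le1/\epsilon$,*
$$r^*(\epsilon,B)=\log_p\frac{\log(1/\epsilon)}{\log B}+O(1).$$

*Proof.* Put $R=\log(1/\epsilon)/\log B\ge1$. If $p^{r-1}\ge2dR$, then $\epsilon^{-d/p^{r-1}}\le\sqrt B$. For large $C_1$, Theorem 2 therefore gives $r^*\le\log_pR+C\le B$. Theorem 1 then yields $\epsilon\ge B^{-3Cp^{r^*}}$, so $p^{r^*}\ge R/(3C)$. ∎

Thus any fixed number of cycles requires a size that grows polynomially in $1/\epsilon$, with an exponent of order $p^{-r}$. At a sufficiently large polylogarithmic size, $(1+o(1))\log_p\log(1/\epsilon)$ cycles are necessary and sufficient. For $1<p\le2$, the correction in Theorem 2 is a Newton step. In this range, learning can save at most a bounded number of cycles over Newton's method with a coarse initial guess and a one-sweep linear solver.

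The proofs of Theorems 1 and 2 are given in Appendices A and B.

## 4 Conclusions

One V-cycle gives a network a global receptive field. For the nonlinear equation studied here, it does not give the polylogarithmic size bound available for the linear equation. More expressive layers cannot remove this gap. Additional cycles do remove it, and each one divides the exponent of the required size by $p$, up to a constant that is uniform in the number of cycles.

**Limitations.** The results concern worst-case approximation on a cube and do not address training. The lower bound uses the finite smoothness of $g$ at zero, so it does not cover polynomial nonlinearities such as $u^3$ or the Navier–Stokes convection term. The maps in Theorem 2 can be replaced by multilayer perceptrons by universal approximation, but we do not bound their parameter count. We have not optimized the constants in the exponents.

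# Appendix

## A Lower bound proof

### A.1 Networks as protocols

Two parties, $\mathsf L$ and $\mathsf U$, own the lower half $\{x_d<1/2\}$ and the upper half $\{x_d>1/2\}$ of $\Omega$. Each holds a private *point* in a finite-dimensional cube.

In a *protocol* with $r$ rounds and width $W$, both parties announce a vector in $\mathbb R^W$ in each round. For every fixed transcript of the earlier rounds, this vector is a continuous function of the speaker's point. At the end, each party outputs a function on its half, determined by its point and the transcript.

**Lemma 4.** *Let $f=f_{\mathsf L}+f_{\mathsf U}$. Suppose that $f_X$ depends continuously, in the supremum norm, on the point of party $X$, and is supported in the half of $X$ at distance at least $1/4$ from $\{x_d=1/2\}$. Then a network with $r$ cycles and size $B$ is simulated by a protocol with $r$ rounds and width $W=B(80rB)^d$.*

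*Proof.* Choose $j$ with $40rB<2^j\le80rB$. If $J<j$, each party announces the encoding of its source. By linearity, this determines the output.

Otherwise, regard the features on level $j-1$ that are used in prolongations as given. In one cycle, the operations on levels $i\ge j$ move information in the $x_d$ direction by at most $\sum_{i\ge j}(2B+1)2^{-i}\le6B2^{-j}$. The encoder and decoder together add at most $3\cdot2^{-j}$. The total distance is at most $9rB2^{-j}<1/4$. Hence the features on levels $i\ge j$ in one half, and the output in that half, are functions of that party's source and the given features. These features depend continuously on that source.

In round $k$, each party announces the level-$j$ features in its half at the moment when cycle $k$ restricts to level $j-1$. The announcements determine all computations on levels below $j$, including the features that we regarded as given. ∎

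### A.2 Essential sets

Let $Z\subset[-1,1]^{\mathcal N}$ be compact, with $\mathcal N$ finite, and let $A\subset\mathcal N$. Call $Z$ *$A$-essential* if every continuous map $\phi:Z\to[-1,1]^A$ has a *coincidence*, that is, a point $a\in Z$ with $\phi(a)=(a_i)_{i\in A}$. An $A$-essential set is nonempty and is essential for every subset of $A$. The full cube is $\mathcal N$-essential by Brouwer's fixed point theorem.

**Lemma 5.** *Let $Z$ be $A$-essential.*

*(a) If $i\in A$ and $\psi:Z\to[-1,1]$ is continuous, then $\{a\in Z:a_i=\psi(a)\}$ is $(A\setminus\{i\})$-essential.*

*(b) If $A_0,\dots,A_W\subset A$ are disjoint and $F:Z\to\mathbb R^W$ is continuous, then some fiber of $F$ is $A_l$-essential for some $l$.*

*Proof.* (a) Extend a given map $\phi$ from the subset to $Z$ by Tietze's theorem, and take a coincidence of $(\phi,\psi)$.

(b) Suppose the claim fails. By Tietze's theorem, for each $y\in F(Z)$ and each $l$ there is a continuous map $\phi_{y,l}:Z\to[-1,1]^{A_l}$ without coincidences on $F^{-1}(y)$. Coincidence sets are compact. Hence $y$ has an open neighborhood $O_y$ such that none of the maps $\phi_{y,l}$ has a coincidence on $F^{-1}(O_y)$.

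A compact subset of $\mathbb R^W$ can be covered by $W+1$ finite families, each consisting of pairwise disjoint compact sets of arbitrarily small diameter (see Krieg et al., 2024, Section 2, for a construction). Choose such families $\mathcal F_0,\dots,\mathcal F_W$ for $F(Z)$, so that every member $E$ lies in some $O_{y(E)}$. Set $\phi_l=\phi_{y(E),l}$ on $F^{-1}(E)$ for $E\in\mathcal F_l$, and extend $\phi_l$ continuously to $Z$. Then $(\phi_0,\dots,\phi_W)$ has no coincidence, which is a contradiction. ∎

### A.3 Round elimination

Consider the complete $K$-ary tree of depth $r$, with root $\varnothing$. Party $\mathsf L$ owns the nodes of even depth, and $\mathsf U$ owns the others. The point of a party has one coordinate $a_\nu\in[-1,1]$ for each node $\nu$ that it owns.

In the next statement, $\Lambda_X(t)$ is the outward normal derivative at the interface of the solution on the half of $X$ with interface value $t$.

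**Proposition 6.** *There are an integer $q$ and a constant $C$, depending only on $p$ and $s$, such that the following holds for all $r\ge1$ and $K\ge2$. There exist*

- *sources as in Lemma 4, with $\|f_{\mathsf L}+f_{\mathsf U}\|_{C^s}\le1$;*
- *numbers $\delta_0,\dots,\delta_r$ with $\delta_{k+1}\le\delta_k/100$ and $\delta_r\ge K^{-Cp^r}$;*
- *an interval $I$ and numbers $t_\nu\in I$, with $|t_\mu-t_\nu|\le\delta_k/100$ whenever $\mu$ is a child of a node $\nu$ of depth $k$;*
- *functions $\Lambda_X:I\to\mathbb R$ whose values depend continuously on the point of $X$,*

*with the following properties.*

**(P1)** *Each $\Lambda_X$ is $3$-Lipschitz. The sum $\Lambda_{\mathsf L}+\Lambda_{\mathsf U}$ has difference quotients in $[1,3]$ and has a zero $t^*$. If the point of $X$ is fixed and a change of the other point moves $t^*$ by $e$, then $\mathcal G(f)$ changes by at least $|e|/8$ in $L^1$ on the half of $X$.*

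**(P2)** *For a constant $\gamma$, we have $|\Lambda_{\mathsf U}(t_\varnothing)+\gamma|\le\delta_0/8$ and $|\Lambda_{\mathsf L}(t_\varnothing)-\gamma-\delta_0a_\varnothing|\le\delta_0/8$.*

**(P3)** *Let $\nu$ have depth $k<r$, and let $X$ own its children. There are constants $\gamma_\mu$ and a polynomial $\pi_\nu$ of degree less than $q$, whose coefficients depend continuously on the point of $X$, such that every child $\mu$ of $\nu$ satisfies*
$$|\Lambda_X(t_\mu)-\gamma_\mu-\pi_\nu(t_\mu)-\delta_{k+1}a_\mu|\le\delta_{k+1}/8. \tag{2}$$

The proposition is proved in Sections A.4 and A.5.

*Proof of Theorem 1.* Let $W$ be as in Lemma 4, and put $W'=W+q$ and $K=(W'+1)^2$. Split the children of each node into $W'+1$ *groups* of $W'+1$ nodes. Apply Lemma 4 to the sources of Proposition 6.

For $k=0,\dots,r$, we construct a node $\nu$ of depth $k$, a group $\mathcal J$ of its children (empty if $k=r$), a constant $\gamma$, and compact sets $Z_X,Z_Y$ of points. Here $Y$ denotes the owner of $\nu$ and $X$ the other party. We maintain three conditions.

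1. The transcript of the first $k$ rounds is constant on $Z_X\times Z_Y$.
2. The set $Z_X$ is essential for the nodes of $X$ in the subtrees rooted at $\mathcal J$. The set $Z_Y$ is essential for $\nu$ together with the nodes of $Y$ in those subtrees.
3. On $Z_X$ and $Z_Y$, respectively,
$$|\Lambda_X(t_\nu)+\gamma|\le\delta_k/8,\qquad|\Lambda_Y(t_\nu)-\gamma-\delta_ka_\nu|\le\delta_k/8. \tag{3}$$

For $k=0$, take the full cubes and any group, and use (P2). Now suppose the conditions hold for some $k<r$.

*The message of $X$.* Its next message, together with the coefficients of $\pi_\nu$, defines a continuous map $Z_X\to\mathbb R^{W'}$. Lemma 5(b) gives a child $\mu\in\mathcal J$ and a fiber $Z_X'$ that is essential for the nodes of $X$ in the subtree of $\mu$, including $\mu$ itself. By (2), there is a constant $\gamma'$ with
$$|\Lambda_X(t_\mu)-\gamma'-\delta_{k+1}a_\mu|\le\delta_{k+1}/8\quad\text{on }Z_X'.$$
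Comparison with (3) gives $|\gamma+\gamma'|\le\delta_k/8+3\delta_k/100+2\delta_{k+1}\le\delta_k/4$.

*The coordinate $a_\nu$.* On $Z_Y$, define
$$\psi=a_\nu-\frac{\Lambda_Y(t_\mu)+\gamma'}{\delta_k}.$$
Then $|\psi|\le1/8+3/100+1/4<1$. By Lemma 5(a), the subset of $Z_Y$ on which $\Lambda_Y(t_\mu)=-\gamma'$ is essential for the nodes of $Y$ in the subtree of $\mu$.

*The message of $Y$.* Partition these nodes according to the $W'+1$ groups of children of $\mu$. If $\mu$ is a leaf, all parts are empty. Apply Lemma 5(b) on the subset just obtained to the next message of $Y$, padded with zeros. This gives a group $\mathcal J'$ and a fiber $Z_Y'$. The three conditions now hold for $k+1$ with $\mu,\mathcal J',\gamma',Z_X',Z_Y'$, and with the roles of the parties exchanged.

At $k=r$, fix a point of $Z_X$. By Lemma 5(a), the set $Z_Y$ contains a point with $a_\nu=1$ and a point with $a_\nu=-1$. By (3), the value $(\Lambda_X+\Lambda_Y)(t_\nu)$ is at least $3\delta_r/4$ in the first case and at most $-3\delta_r/4$ in the second. By (P1), the two zeros differ by at least $\delta_r/2$, so the two solutions differ by at least $\delta_r/16$ in $L^1$ on the half of $X$.

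The two network outputs agree on that half, since the transcript and the point of $X$ are the same. One of the errors is therefore at least $\delta_r/32$. As $K\le(2rB)^C$, the theorem follows. ∎

### A.4 Construction of the sources

In Sections A.4 and A.5, the constants $c,C>0$ depend only on $p$ and $s$. We use two small parameters,
$$\theta=K^{-\alpha},\qquad\sigma_0=K^{-\beta}.$$
We first take $\alpha$ large, and then take $\beta$ large in terms of $\alpha$. Both choices depend only on $p$ and $s$. The constants in the intermediate estimates do not depend on these choices.

The idea is to build a source for which the solution vanishes on a short interval whenever the interface value equals a prescribed threshold. This places a copy of the singularity of $g$ at each threshold of the response $\Lambda_X$.

**A localized combination.** Let $M=\lceil p\rceil+2$. The function $\sum_{i=0}^M(-1)^i\binom Mi g(z-i)$ is not identically zero. Otherwise, near $0$, the function $g$ would be a combination of smooth translates, whereas $g$ is not smooth there. We can therefore choose $\xi_0\notin\mathbb Z$ and a common sign such that
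$$\xi_i=\xi_0+i,\qquad c_i=\pm2^{-M-1}(-1)^i\binom Mi,\qquad\Phi(z)=\sum_{i=0}^Mc_i\,g(z-\xi_i)$$
satisfy $\Phi(0)>0$. Note that $|c_i|\le1/2$. For large $|z|$ we have $|\Phi(z)|\le C|z|^{p-M}\le C|z|^{-2}$. Fix $D\ge3\max_i|\xi_i|$ so large that
$$\sum_{j\in\mathbb Z\setminus\{0\}}|\Phi(Dj)|\le\Phi(0)/16. \tag{4}$$

**The half problems.** All sources depend only on $x_d$. On each half we use the coordinate $y=|x_d-1/2|\in[0,1/2]$. Put $\zeta(y)=1-\lambda y$, with $\lambda=0$ for $\mathsf L$ and $\lambda=2$ for $\mathsf U$. Then $\zeta$ satisfies the boundary condition of (1) at $y=1/2$.

Let $\mathcal K$ be the Green operator of $-\partial_y^2$ with that boundary condition and with value zero at $y=0$. Its kernel is $\min(y,y')\,\zeta(\max(y,y'))$. In the norm $\|v\|_*=\sup|v|/\zeta$, we thus have
$$\|\mathcal K\phi\|_*\le\tfrac12\|\phi\|_{L^1}. \tag{5}$$

**Scales.** Let $p'=(1+p)/2$, and let $\zeta_k\in\{1,1/2\}$ be the value $\zeta(1/4)$ for the owner of depth $k$. Define
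$$\delta_0=\sigma_0^{p'},\qquad\sigma_k=\frac{\delta_{k-1}}{100DK},\qquad\delta_k=\Phi(0)\,\zeta_k^{p+1}\theta^k\sigma_k^p\quad(k\ge1). \tag{6}$$
Then $\sigma_{k+1}\le\delta_k\le\sigma_k^{p'}$, and hence $\sigma_k\le K^{-\beta(p')^k}$. For any fixed $c,C>0$, a sufficiently large $\beta$ therefore gives
$$\delta_k^c\le\sigma_k^c\le\theta^{C(k+1)}\qquad\text{for all }k\ge0. \tag{7}$$
In the other direction,
$$\log(1/\delta_k)\le p\log(1/\delta_{k-1})+(C+\alpha k)\log K.$$
Since $\sum_k kp^{-k}<\infty$, this gives the lower bound on $\delta_r$ in Proposition 6.

Set $I=[\sigma_0/2,2\sigma_0]$ and $t_\varnothing=\sigma_0$. For the $j$-th child $\nu j$ of a node $\nu$ of depth $k$, where $1\le j\le K$, set $t_{\nu j}=t_\nu+Dj\sigma_{k+1}$.

**Thresholds.** Fix a party $X$. Each of its nodes $\mu$ of depth $k\ge1$ has the *thresholds* $t_\mu+\sigma_k\xi_i$, for $0\le i\le M$. We add the two thresholds $0$ and $2\sigma_0$.

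For a node $\nu$ of depth $k$ owned by the other party, let the *cluster* $\mathcal C_\nu$ consist of the thresholds of $X$ that belong to descendants of $\nu$. Then
$$|T-t_\nu|\le\delta_k\ \text{ for }T\in\mathcal C_\nu,\qquad|T-t_\nu|\ge c\sigma_k\ \text{ for all other thresholds }T\text{ of }X. \tag{8}$$
The first bound follows by summing the displacements along a path. For the second, a threshold of an ancestor of depth $l$ is at distance at least $\sigma_l\min_i|\xi_i|-\delta_l$. A threshold of a node whose path separates from that of $\nu$ at depth $l\le k$ is at distance at least $D\sigma_l/2-\delta_l$. The thresholds $0$ and $2\sigma_0$ are at distance at least $\sigma_0-\delta_0$.

It follows from (8) and the choice of $D$ that the thresholds are distinct. List them as $0=T_0<T_1<\dots<T_{\mathrm{last}}=2\sigma_0$. Each cluster is a consecutive block of this list.

**Plateaus and transitions.** Partition $[0,1/2]$ into intervals, with one *plateau* for each threshold, in increasing order, and one *transition* between consecutive plateaus. Put $n=s+3$. The lengths are as follows.

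- The plateau of $T_0$ is $[0,1/4]$.
- The plateau of $t_\mu+\sigma_k\xi_i$ has length $\theta^k(1+c_ia_\mu)$.
- The transition from $T_i$ to $T_{i+1}$ has length $\tau_i=(T_{i+1}-T_i)^{1/n}$.
- The last plateau fills the remaining space.

A cluster $\mathcal C_\nu$ consists of the thresholds of the children of $\nu$ and the clusters of its grandchildren. There are at most $CK^2$ gaps between these pieces, each of size at most $2\delta_k$. By (7), the transitions inside $\mathcal C_\nu$ therefore have total length at most
$$\sum_{l\ge0}CK^{2l+2}\delta_{k+2l}^{1/n}\le CK^2\delta_k^{1/n}. \tag{9}$$
The thresholds other than $0$ and $2\sigma_0$ form at most $K$ clusters, so all transitions together have length at most $CK^3\sigma_0^{1/n}\le\theta$. The inner plateaus have total length at most $C\sum_{k\ge1}(K\theta)^k$. Thus everything between the first and last plateaus lies in $[1/4,1/4+CK\theta]\subset[1/4,3/8]$.

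Let $\chi(z)=z^n/(z^n+(1-z)^n)$ on $[0,1]$. Define a partition of unity $(\chi_i)$ by setting $\chi_i=1$ on the plateau of $T_i$, and $(\chi_i,\chi_{i+1})=(1-\chi,\chi)$ on the following transition, rescaled to $[0,1]$.

**Sources.** Let $b=2\sigma_0-\delta_0a_\varnothing$ for $\mathsf L$ and $b=0$ for $\mathsf U$. Put $v_0(y)=-by$, and define $w$ and $v_t$, for $t\in I$, by
$$v_t=t\zeta-\mathcal K g(v_t-w),\qquad w=\sum_i\chi_iv_{T_i}. \tag{10}$$
The Lipschitz constant of $g$ on $[-8\sigma_0,8\sigma_0]$ is $L=p(8\sigma_0)^{p-1}\le\theta$. By (5), the finite system for $(v_{T_i})_{i\ge1}$ is a contraction on the set $\max_i\|v_{T_i}\|_*\le3\sigma_0$. It determines $w$, and a second contraction determines every $v_t$. These functions depend continuously on the point of $X$, and
$$\|v_t-t\zeta\|_*\le2L\sigma_0,\qquad\|v_t-v_{t'}-(t-t')\zeta\|_*\le L|t-t'|\qquad(t,t'\in I). \tag{11}$$

Set $f_X=w''$ on the half of $X$, and $f_X=0$ on the other half. On the plateau of $T_i$ we have $w=v_{T_i}$. Thus $f_X=g(0)=0$ there for $i\ge1$, and $f_X=v_0''=0$ for $i=0$.

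On a transition of length $\tau=\tau_i$, let $H=v_{T_{i+1}}-v_{T_i}$. By (10) and (11), we have $c\tau^n\le H\le C\tau^n$ and $|H'|\le C\tau^n$. Write $\chi$ for the rescaled cutoff, and let $\iota=0$ if $i=0$ and $\iota=1$ otherwise. Then
$$H''=\big((1-\chi)^p+\iota\chi^p\big)H^p,$$
$$f_X=(\chi H)''-\iota\chi^pH^p=(1-\chi)^pH^p-\big((1-\chi)H\big)''.$$
Differentiating the first identity gives, inductively, $|H^{(l)}|\le C\tau^{n-l}$ for $l\le n-1$. Hence the derivatives of $f_X$ up to order $s=n-3$ are bounded by $C\tau$. The two formulas for $f_X$ show that these derivatives vanish at both ends of the transition. For large $\beta$, we obtain $\|f_X\|_{C^s}\le1/2$.

Since $w$ depends continuously on the point in the supremum norm and is bounded in $C^3$, so does $f_X=w''$. The hypotheses of Lemma 4 therefore hold.

**Proof of (P1) and (P2).** The function $u_t=v_t-w$ solves $-u_t''+g(u_t)=f_X$. It satisfies $u_t(0)=t$ and the outer boundary condition. Define
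$$\Lambda_X(t)=-u_t'(0)=\lambda t-b+\int_0^{1/2}\zeta\,g(u_t)\,dy. \tag{12}$$
The integral is $O(\sigma_0^p)$ and is $L$-Lipschitz in $t$. This gives (P2) with $\gamma=-2\sigma_0$, as well as the slope bounds in (P1). The sum $\Lambda_{\mathsf L}+\Lambda_{\mathsf U}$ changes sign on $I$. At its zero $t^*$, the two functions $u_{t^*}$ join to form a $C^1$ solution of (1), which is $\mathcal G(f)$ by uniqueness. Finally, (11) gives $|u_t-u_{t'}|\ge\zeta|t-t'|/2$, and $\int_0^{1/2}\zeta\,dy\ge1/4$. ∎

### A.5 The response near a node

It remains to prove (P3). Fix $\nu$ of depth $k<r$, write $\delta=\delta_k$, and choose a threshold $t_0\in\mathcal C_\nu$. Put
$$\kappa_0=\tfrac12(1-1/p'),\qquad\kappa=\frac{\kappa_0}{2np},\qquad\rho=\delta^{1-\kappa},\qquad q=\lceil p/\kappa\rceil+1.$$
Both $\delta/\rho=\delta^\kappa$ and $\rho/\sigma_k\le\delta^{\kappa_0}$ are small. We will bound all errors by a constant times
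$$\eta=K^3\theta^{k+2}\delta^p.$$
By (6), we have $\eta\le CK^{p+3}\theta\,\delta_{k+1}$.

**The set where the solution is small.** Let $T(y)=\sum_i\chi_i(y)T_i$, and write $u_{t_0}=\sum_i\chi_i(v_{t_0}-v_{T_i})$. At each point, at most two consecutive terms are present. They cannot have opposite signs, because $t_0$ is itself a threshold. Using (11), and $b\ge0$ for the term $i=0$, we find a constant $c_*\in(0,1)$ with
$$c_*\zeta\,|T-t_0|\le|u_{t_0}|\le C|T-t_0|. \tag{13}$$

Let $N=\{y:|T(y)-t_0|\le\rho\}$. By (8), this set has three parts.

- $N_0$ consists of the plateaus of the children of $\nu$. Its measure is at most $CK\theta^{k+1}$.
- $N_1$ consists of the plateaus of deeper descendants. These have depth at least $k+3$, so its measure is at most $CK^3\theta^{k+3}$.
- $N_2$ consists of the transitions inside $\mathcal C_\nu$ and parts of the two adjacent transitions. Since $\chi(z)\ge z^n$ and $1-\chi(z)\ge(1-z)^n$, the latter parts have length at most $C(\rho/\sigma_k)^{1/n}$. Together with (9), this gives $|N_2|\le CK^2\delta^{\kappa_0/n}$.

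For real $|e|\le2\delta$, put $z_e=u_{t_0+e}-u_{t_0}$ and $\Gamma(z)=g(u_{t_0}+z)-g(u_{t_0})$. Then
$$z_e=e\zeta-\mathcal K\Gamma(z_e),\qquad\Lambda_X(t_0+e)=\Lambda_X(t_0)+\lambda e+\int\zeta\,\Gamma(z_e).$$
By (11) and (13), we have $|\Gamma(z_e)|\le C\delta^p$ on $N_0\cup N_1$ and $|\Gamma(z_e)|\le C\rho^{p-1}\delta$ on $N_2$. The integral over $N_2$ is thus at most $CK^2\delta^{p+\kappa_0/(2n)}$. Using (7), we obtain
$$\int_{N_1\cup N_2}|\Gamma(z_e)|\le C\eta,\qquad\int_N|\Gamma(z_e)|\le CK\theta^{k+1}\delta^p. \tag{14}$$

**The contribution of the complement.** On $N^c$ we have $|u_{t_0}|\ge c_*\rho\zeta$. There, $\Gamma$ extends holomorphically to complex $z$ with $\|z\|_*\le c_*\rho/2$, with Lipschitz constant at most $L$. For complex $|e|\le c_*\rho/4$, the equation
$$\tilde z_e=e\zeta-\mathcal K\big[1_{N^c}\Gamma(\tilde z_e)\big]$$
is a contraction on that ball. Its Picard iterates are holomorphic in $e$. Hence
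$$\Psi(e)=\int_{N^c}\zeta\,\Gamma(\tilde z_e)$$
is holomorphic and bounded by $\rho$. By Cauchy's estimates, for $|e|\le2\delta$ it differs from its Taylor polynomial of degree less than $q$ by at most
$$C\rho(\delta/\rho)^q\le C\delta^{p+1}\le C\eta.$$
For real $|e|\le2\delta$, subtracting the equations for $z_e$ and $\tilde z_e$ and using (5) gives $\|z_e-\tilde z_e\|_*\le\int_N|\Gamma(z_e)|$. Since $L\le\theta$, it follows from (14) that
$$\Big|\int_{N^c}\zeta\,\Gamma(z_e)-\Psi(e)\Big|\le C\eta.$$

We have shown that, for each point of $X$, some real polynomial $\pi$ of degree less than $q$ satisfies
$$\Lambda_X(t)=\pi(t)+\int_{N_0}\zeta\,g(u_t)+O(\eta)\qquad\text{for }|t-t_0|\le2\delta. \tag{15}$$
The term $-\int_{N_0}\zeta g(u_{t_0})$ has been absorbed into $\pi$.

**The contribution of the children.** On a plateau in $N_0$ with threshold $T$, we have $\zeta=\zeta_{k+1}+O(K\theta)$. By (11), we also have $u_t=\zeta_{k+1}(t-T)+O(K\theta\delta)$ there. The homogeneity of $g$ now gives
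$$\int_{N_0}\zeta\,g(u_{t_{\nu j}})=\zeta_{k+1}^{p+1}\theta^{k+1}\sigma_{k+1}^p\sum_{j'=1}^K\sum_{i=0}^M(1+c_ia_{\nu j'})\,g\big(D(j-j')-\xi_i\big)+O(\eta).$$
Let $\gamma_{\nu j}$ be the part of the main term that does not involve the coordinates $a$. By (6), the remaining part equals
$$\frac{\delta_{k+1}}{\Phi(0)}\sum_{j'=1}^Ka_{\nu j'}\Phi\big(D(j-j')\big).$$
By (4), this is within $\delta_{k+1}/16$ of $\delta_{k+1}a_{\nu j}$.

Choose $\alpha$ so large that the accumulated error $C\eta$ is less than $\delta_{k+1}/16$. Then (15) gives (2), with strict inequality, at each point of $X$. The same polynomial works in a neighborhood of that point, since the finitely many values $\Lambda_X(t_\mu)$ are continuous. Condition (2) is convex in the polynomial, so a partition of unity on the cube gives a continuous choice $\pi_\nu$. This proves (P3) and completes the proof of Proposition 6. ∎

## B Approximation theory proof

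In this appendix, constants depend only on $p$ and $g$. Unmarked norms are $L^\infty$ norms or the corresponding operator norms.

### B.1 Multilevel representation of the Green operator

Let $G$ be the Green operator of $-\Delta$ with the boundary conditions of (1). It preserves positivity and satisfies $G1\le1/2$. On $L^2$ it is symmetric, with spectrum in $[0,1/2]$.

By the method of images, its kernel extends across the faces of $\Omega$, and is harmonic in each variable as long as $x$ is not $y$ or a mirror image of $y$. On $\Omega\times\Omega$ it satisfies
$$|G|+|\nabla_xG|+|\nabla_yG|\le C|x-y|^{1-d}.$$
Since $d\le3$, the operator $G$ also maps $L^2$ boundedly to $L^\infty$. For $\|f\|\le1$, the maximum principle gives $\|u\|\le1/2$, and $u=G(f-g(u))$ is $C$-Lipschitz.

Let $\Pi_j$ denote averaging on the cubes of level $j$. The gradient bounds and the $L^1$ Poincaré inequality on each cube give
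$$\|G-\Pi_jG\|+\|G-G\Pi_j\|\le C2^{-j}. \tag{16}$$

Fix a working level $\ell\le J$, and write $\tau=2^{-\ell}$ and $\Pi=\Pi_\ell$. Call two cubes of level $j\le\ell$ *separated* if their centers are at distance at least $A2^{-j}$, where $A$ is a large constant. Select the separated pairs that have no separated pair of ancestors. The cubes of a selected pair on level $j$ are within distance $C2^{-j}$. The products $Q\times Q'$ of the selected pairs have disjoint interiors and cover $\Omega\times\Omega$, except for a subset of $\{|x-y|\le C\tau\}$.

Consider a selected pair with centers $x_0,y_0$. No mirror image of $y_0$ is closer to $x_0$ than $y_0$ is. The kernel is therefore harmonic, and bounded by $C\tau^{-2}$, on the ball in $\mathbb R^{2d}$ of radius $|x_0-y_0|/4$ about $(x_0,y_0)$. For large $A$, the interior derivative estimates for harmonic functions show that its Taylor polynomial of degree $3\ell$ has error at most $C\tau^{-2}2^{-3\ell}=C\tau$ on $Q\times Q'$.

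Let $K_j$ be the integral operator whose kernel equals these polynomials on the selected pairs of level $j$ and vanishes elsewhere. The uncovered region contributes at most $C\tau$ in operator norm. Hence
$$\widehat G=\Pi\sum_{j=0}^\ell K_j\qquad\text{satisfies}\qquad\|\widehat G-G\|\le C\tau. \tag{17}$$

**Lemma 7.** *Let $L=\max_{[-1,1]}g'$ and $0\le V\le L$. Then $\|(I+GV)^{-1}\|\le C$. For sufficiently small $\tau$, there is a polynomial of degree $O(\ell)$, independent of $V$, whose value $S$ at $\widehat GV$ satisfies*
$$\|S\|\le C,\qquad\|S(I+\widehat GV)-I\|\le\tau.$$

*Proof.* Put $\omega=1/(2+L)$ and $E=I-\omega(I+GV)$. Write $(1-\omega-\omega z)^i=(1-\omega)^i+z\varphi_i(z)$. Then $|\varphi_i|\le i(1-\omega)^{i-1}$ on $[0,L/2]$, and
$$E^i=(1-\omega)^iI+GV^{1/2}\varphi_i(V^{1/2}GV^{1/2})V^{1/2}.$$
The spectral theorem and the $L^2\to L^\infty$ bound for $G$ give $\|E^i\|\le C(i+1)(1-\omega)^i$. Thus $(I+GV)^{-1}=\omega\sum_iE^i$ is bounded uniformly in $V$.

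Fix $i_0$ with $\|E^{i_0}\|\le1/4$ for all $V$, and let $\widehat E=I-\omega(I+\widehat GV)$. For small $\tau$, (17) gives $\|\widehat E^{i_0}\|\le1/2$. Take $S=\omega\sum_{i<i_0\ell}\widehat E^i$. ∎

### B.2 Polynomial programs in one cycle

A *program* of length $n$ defines piecewise constant functions on level $\ell$ by
$$z_i=\widehat G\,F_i(z_1,\dots,z_{i-1}),\qquad1\le i\le n.$$
Each $F_i$ is a polynomial applied pointwise. Its coefficients on a cube of level $\ell$ are continuous functions of the features stored there. The program has *degree* at most $D$ if the variables $z_i$ can be given weights $1\le d_i\le D$ such that each $F_i$ has weighted degree at most $d_i$.

Evaluating the $n$ lines in order would take $n$ cycles. The next lemma shows that one is enough.

**Lemma 8.** *A program of length $n$ and degree at most $D$ can be evaluated exactly in one V-cycle of size $(2n\ell)^{C(D)}$, in addition to the stored features.*

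*Proof.* Let $Y_j$ be the space of functions that are polynomials of degree at most $3\ell$ on each cube of level $j$, and let $Y_{-1}=\{0\}$. These spaces are nested. Let $P_j$ be the $L^2$ projection onto $Y_j$. Then $K_j=P_jK_jP_j$.

For an external field $y\in Y_j^n$, let $\sigma^j(y)$ be the solution of
$$\sigma=F\Big(\Pi\Big(y+\sum_{j<k\le\ell}K_k\sigma\Big)\Big),$$
where $F=(F_1,\dots,F_n)$ and the linear operators act componentwise. The system is triangular, so it is solved uniquely by $n$ substitutions. Define the *response* $\Sigma_j(y)=P_j\sigma^j(y)$.

Give the coefficients of $y_i$ the weight $d_i$. By induction on $i$, the $i$-th component of $\Sigma_j(y)$ is a polynomial of weighted degree at most $d_i$ in the coefficients of $y_1,\dots,y_{i-1}$. Moreover, the kernel of $\sum_{k>j}K_k$ vanishes beyond distance $C2^{-j}$. The response on a cube $Q$ of level $j$ thus depends only on $y$ within $Cn$ cubes of $Q$. It is described by a *table* of at most $(2n\ell)^{C(D)}$ polynomial coefficients. On level $\ell$ the tables are known locally, because $\Sigma_\ell(y)=F(\Pi y)$.

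For $y\in Y_{j-1}^n$, put $y'=y+K_j\sigma^{j-1}(y)\in Y_j^n$. Uniqueness gives $\sigma^j(y')=\sigma^{j-1}(y)$, and therefore
$$y'=y+K_j\Sigma_j(y'),\qquad\Sigma_{j-1}(y)=P_{j-1}\Sigma_j(y'). \tag{18}$$
The first equation is again triangular. It determines $y'$ on a cube from $y$ and the level-$j$ tables within $Cn^2$ cubes.

*Downward pass.* On level $j$, each cube collects the tables within $Cn^2$ cubes, using $Cn^2$ message passing steps. Each parent then computes its own table from (18). The new coefficients are polynomials in the collected ones.

*Upward pass.* Start from $y^{-1}=0$. On level $j$, prolong $y^{j-1}$, collect it from within $Cn^2$ cubes, and solve the first equation in (18) to obtain $y^j$.

With $\sigma=\sigma^{-1}(0)$, induction gives $\sigma^j(y^j)=\sigma$ and $y^j=\sum_{k\le j}K_k\sigma$. Since $\sigma=F(\widehat G\sigma)$, we conclude that $\Pi y^\ell=(z_1,\dots,z_n)$. The numbers of channels and steps satisfy the stated bound. ∎

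### B.3 A correction of order $p$

**Lemma 9.** *Let $\tau$ be sufficiently small. Suppose that level $\ell$ stores $\Pi f$ and a piecewise constant function $\bar u$ with $\|u-\bar u\|\le\delta$, where $\tau\le\delta\le1/2$. One V-cycle of size $C\ell^C$ produces a piecewise constant approximation with error at most $C_0(\delta^p+\tau)$. If $g$ is linear, the error is at most $C_0\tau$.*

*Proof.* Put $e=u-\bar u$ and
$$V=g'(\bar u),\qquad R(z)=\sum_{i=2}^m\frac{g^{(i)}(\bar u)}{i!}z^i,\qquad\varrho=\widehat G\big(\Pi f-g(\bar u)\big)-\bar u.$$
Taylor's theorem gives $g(u)=g(\bar u)+Ve+R(e)+O(\delta^p)$. Substituting this into $u=G(f-g(u))$ and using (16) and (17), we obtain
$$(I+\widehat GV)e=\varrho-\widehat GR(e)+O(\delta^p+\tau).$$
With $S$ from Lemma 7, it follows that
$$e=S\big(\varrho-\widehat GR(e)\big)+O(\delta^p+\tau).$$

Define $e_0=0$ and $e_{i+1}=S(\varrho-\widehat GR(e_i))$ for $0\le i<m$. The polynomial $R$ has Lipschitz constant $O(\delta)$ on arguments of size $O(\delta)$. By induction, $\|e_i\|\le C\delta$ and
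$$\|e_{i+1}-e\|\le C\delta\|e_i-e\|+C(\delta^p+\tau).$$
Since $m+1\ge p$, the function $\bar u+e_m$ has error at most $C_0(\delta^p+\tau)$. If $g$ is linear, then $R=0$ and there is no Taylor remainder, so the term $\delta^p$ is absent.

This computation applies $\widehat G$ a total of $O(\ell)$ times. Introduce one program variable for each application. Give weight $1$ to the variable in $\varrho$, and weight $m^i$ to those introduced when computing $e_{i+1}$. The resulting program has length $O(\ell)$ and degree at most $m^{m-1}$. Lemma 8 evaluates it in one cycle, and $\bar u+e_m$ is then formed pointwise. ∎

*Proof of Theorem 2.* Choose $c_0\in(0,1/2]$ with $2C_0c_0^{p-1}\le1$, and put $\gamma=\epsilon^{1/p^{r-1}}$. Choose $\ell$ so that $c\epsilon/2<\tau\le c\epsilon$, for a sufficiently small constant $c\le c_0^p$. The assumption on $h$ ensures that $\ell\le J$. Levels finer than $\ell$ only average on the way down and copy on the way up.

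In the first cycle, store $\Pi f$ on level $\ell$, continue averaging to a level $j_0\le\ell$, and gather these $2^{j_0d}$ averages at level $0$. The coarse map computes $\Pi_{j_0}\tilde u$, where $\tilde u=\mathcal G(\Pi_{j_0}f)$, and the upward pass distributes the result. For some $0\le V\le L$, we have
$$(I+GV)(u-\tilde u)=G(f-\Pi_{j_0}f).$$
Lemma 7, (16), and the Lipschitz bound on $\tilde u$ give $\|u-\Pi_{j_0}\tilde u\|\le C2^{-j_0}$. The same stability estimate shows that the coarse map is continuous. Take the least $j_0$ for which this error bound is at most $c_0\gamma$. Then $j_0\le\ell$ if $c$ is small, and the cycle has size at most $C\gamma^{-d}$.

Use Lemma 9 in each of the remaining cycles. Suppose that the error after cycle $k<r$ is at most $\delta=c_0\gamma^{p^{k-1}}$. Then $\tau\le c_0^p\epsilon\le\delta^p$, so the next error is at most $2C_0\delta^p\le c_0\gamma^{p^k}$. After $r$ cycles, the error is at most $c_0\epsilon\le\epsilon/2$. For linear $g$, a single application of Lemma 9 with $\bar u=0$ gives the same bound.

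Finally, the decoder assigns zero to the vertices on $\Gamma_D$, assigns to every other vertex the mean of the adjacent cell values, and interpolates multilinearly. Each vertex value is within $\epsilon/2$ of $u$. Since $u$ is $C$-Lipschitz, the total error is at most $\epsilon/2+Ch\le\epsilon$. The size is at most $C(\gamma^{-d}+\ell^C)$, as claimed. ∎
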